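\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\okra}[1]{\left( #1 \right)}
\newcommand{\kwad}[1]{\left[ #1 \right]}
\newcommand{\klam}[1]{\left\{ #1 \right\}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\boole}[1]{{\bf 1}{\klam{#1}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}

\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mean}{\mathbf{E}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

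\title{Repetition times of random walks in random scenery: \\
  Exact rates, a golden ratio threshold, \\ and Hilberg's law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the sequence of colours seen by a random walk in a
  non-constant IID colouring of the integers with finitely many
  colours. The walk is symmetric, irreducible, and in the domain of
  normal attraction of a stable law of index $1<s\le 2$. We show that
  the maximal repetition length grows almost surely like
  $\log^{1+s} n$, and we find the constant. The logarithm of the
  repetition time is asymptotic to half the collision entropy if and
  only if $s$ does not exceed the golden ratio. Above this threshold,
  burstiness makes it larger by an explicit factor. We also show that
  the entropy rate is positive and that the mutual information between
  adjacent blocks is of order $n^{1/s}$. For bounded steps, we find
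  its constant too: the colours seen reveal asymptotically all the
  entropy of the visited scenery. In particular, the simple random
  walk yields the repetition exponent $3$ and the Hilberg exponent
  $1/2$, two values that have been proposed for natural language.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

An empirical law is easier to understand when we know a simple
mechanism that produces a law of the same form. This article concerns
two laws reported for natural language: the power-law logarithmic
growth of the maximal repetition length and the power-law growth of
mutual information. We will derive both of them for a classical process
of ergodic theory, the record of a random walk in random scenery. The
same process shows exactly where the usual entropy formula for
repetitions stops being true.

Let $(X_i)_{i\in\Z}$ be a stationary process over a finite alphabet
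$\X$, with blocks $X_j^k:=(X_j,\ldots,X_k)$. Following
\cite{Debowski23}, the repetition time and the maximal repetition
length are
\begin{align}
  R^{(2)}_k&:=\inf\klam{i\ge 1:
  X_{i+1}^{i+k}=X_{j+1}^{j+k}\text{ for some } 0\le j<i},
  \\
  L^{(2)}_n&:=\max\klam{0}\cup\klam{k\ge 1: R^{(2)}_k\le n-k}.
\end{align}
Logarithms are natural. We write $a_k\simeq b_k$ if $a_k/b_k\to 1$, and
$a_k\asymp b_k$ if the ratio eventually stays between two positive
constants. The Shannon entropy is $H_1$, its rate is $h_1$, and the
mutual information is $I(\cdot\,;\cdot)$. For $1<\gamma\le\infty$, the
R\'enyi-Arimoto entropy $H_\gamma(X|Y)$ is defined by
\begin{align}
  \label{Arimoto}
  \okra{1-1/\gamma}H_\gamma(X|Y):=-\log\mean\norm{P(X=\cdot\,|Y)}_\gamma.
\end{align}
Here $H_2$ is the collision entropy and $H_\infty$ is the min-entropy.

We first review what is known. The recurrence time of the initial block
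is governed by $h_1$ for every ergodic process
\cite{WynerZiv89,OrnsteinWeiss93}. Repetitions obey no such universal
law \cite{Shields92}. Under mixing conditions, they obey the birthday
formula
\begin{align}
  \label{Birthday}
  \log R^{(2)}_k\simeq \tfrac{1}{2}H_2(X_1^k)\text{ a.s.},
\end{align}
which goes back to Szpankowski \cite{Szpankowski93}. See
\cite{BarrosOther19,Zhao23,Shaabanian26} for later results of this kind
for one or two sequences. These works deal with repetitions of
logarithmic length. For slower growth of $R^{(2)}_k$, D\k{e}bowski
\cite{Debowski23} bounded $\log R^{(2)}_k$ up to the power-law
exponent, from below by a conditional min-entropy and from above by
$H_\infty(X_1^k)$. The upper bound requires short memory, namely, that
the variance of the count of a block be bounded by a moderate multiple
of its mean. He pointed to burstiness as the likely obstacle beyond
short memory, and observed that short memory seems too restrictive for
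language.

The linguistic laws in question read
\begin{align}
  \label{Laws}
  L^{(2)}_n\propto\log^\alpha n,
  \qquad
  I(X_1^n;X_{n+1}^{2n})\propto n^\beta.
\end{align}
The first was reported with $\alpha\approx 3$ in \cite{Debowski15}. A
recent study of single texts gives $\alpha$ slightly above $2$
\cite{TanakaIshii26}. The second is Hilberg's law, proposed with
$\beta\approx 1/2$ \cite{Hilberg90}, whereas compression experiments
suggest $\beta$ near $0.9$ and $h_1>0$ \cite{TakahiraOther16}. Finding
ergodic processes with $\alpha>1$ and $h_1>0$ was posed as a problem in
\cite{Debowski21}, and an arXiv version of \cite{Debowski23} announces
a construction based on emitting long words. Our goal is to show that
no special construction is needed and to obtain exact asymptotics under
long memory.

\begin{definition}[record of index $s$]
  \label{defiRecord}
  Let $1<s\le 2$. Let $(Y_i)_{i\in\Z}$ be IID symmetric integer-valued
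  steps, whose support generates $\Z$ and whose characteristic function
  satisfies
  \begin{align}
    \hat q(z):=\mean e^{izY_1}=1-b\abs{z}^s+o(\abs{z}^s),\quad z\to 0,
  \end{align}
  for some $b>0$. Put $S_0:=0$ and $S_i-S_{i-1}:=Y_i$. Let the scenery
  $\xi=(\xi_x)_{x\in\Z}$ be a non-constant IID sequence over $\X$,
  independent of the steps. The process $X_i:=\xi_{S_i}$ is called a
  record of index $s$.
\end{definition}
The steps themselves are not observed. Index $s=2$ means that they have
a finite variance $\sigma^2=2b$. Every record is stationary and ergodic,
see the survey \cite{HollanderSteif06}. For the simple random walk, it
is the scenery factor of the $T,T^{-1}$ process
\cite{Kalikow82,Hoffman03}.

Let $0\in\X$ denote a most likely colour, $p:=P(\xi_0=0)$, and
$\nu:=-\log p$. Let $\lambda$ be the principal Dirichlet eigenvalue of
$b(-d^2/dx^2)^{s/2}$ on an interval of unit length, so that
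$\lambda=\pi^2\sigma^2/2$ for $s=2$. We put
\begin{align}
  \label{Kappa}
  \kappa:=\min_{u>0}\okra{\nu u+\lambda u^{-s}}
  =(1+s)(\nu/s)^{s/(1+s)}\lambda^{1/(1+s)}.
\end{align}

Let us state the results. The first one shows that all entropies which
enter the bounds mentioned above make the same prediction.
\begin{theorem}
  \label{theoEntropy}
  For a record of index $s$ and $2\le\gamma\le\infty$, uniformly in
  $0\le i\le\infty$,
  \begin{align}
    \okra{1-1/\gamma}H_\gamma(X_1^k|X_{k+1}^{k+i})
    \simeq\kappa k^{1/(1+s)}.
  \end{align}
  In particular,
  $\frac12 H_2(X_1^k)\simeq H_\infty(X_1^k)\simeq
  H_\infty(X_1^k|X_{k+1}^\infty)$.
\end{theorem}

The main theorem decides when this prediction is right. Define
\begin{align}
  \label{Theta}
  \theta_s:=\min\klam{1,\frac{1}{s(s-1)}},
  \qquad
  \Theta_s:=\frac{s\,\theta_s^{1/(1+s)}}{1+(s-1)\theta_s}.
\end{align}
\begin{theorem}
  \label{theoRepetition}
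  For a record of index $s$, we have
  \begin{align}
    \label{Repetition}
    \log R^{(2)}_k\simeq\Theta_s\kappa k^{1/(1+s)},
    \qquad
    L^{(2)}_n\simeq\okra{\frac{\log n}{\Theta_s\kappa}}^{1+s}
    \text{ a.s.}
  \end{align}
  Here $\Theta_s=1$ for $s\le(1+\sqrt5)/2$ and $\Theta_s>1$
  otherwise. Thus the birthday formula (\ref{Birthday}) holds if and
  only if $s\le(1+\sqrt5)/2$.
\end{theorem}
\noindent
\emph{Remark 1:} For a finite variance, $\Theta_2=(32/27)^{1/3}$ and
\begin{align}
  L^{(2)}_n\simeq\frac{\log^3 n}{(2\pi\sigma\nu)^2}\text{ a.s.}
\end{align}
Under short memory, \cite[Proposition 2]{Debowski23} gives
$\log R^{(2)}_k\le H_\infty(X_1^k)+k^{o(1)}$. Above the golden ratio,
this inequality fails, although both sides keep the same power-law
exponent.
\\
\emph{Remark 2:} The threshold comes from burstiness. The most likely
way to see a long run is to stay in a monochromatic interval of an
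optimal length. For large $s$, the walk explores new sites so slowly
that no such interval has been found by the time predicted by
(\ref{Birthday}). The Donsker-Varadhan theorem, on which we rely, was
applied to finitary coding of records by Steif \cite{Steif01}. The
closest relatives of our threshold are the transition between annealed
and quenched survival among random obstacles \cite{BenArousOther05} and
the transition for distances between random orbits
\cite{GouezelOther24}. Those works do not treat repetitions in records.

The last theorem is Hilberg's law.
\begin{theorem}
  \label{theoHilberg}
  For a record of index $s$, we have $h_1>0$ and
  \begin{align}
    \label{HilbergOrder}
    H_1(X_1^n)-h_1n\asymp I(X_1^n;\xi)\asymp
    I(X_1^n;X_{n+1}^{2n})\asymp n^{1/s}.
  \end{align}
  If the steps are bounded then, more precisely,
  \begin{align}
    \label{HilbergExact}
    H_1(X_1^n)-h_1n\simeq I(X_1^n;\xi)\simeq
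    \frac{I(X_1^n;X_{n+1}^{2n})}{2-\sqrt2}\simeq
    H_1(\xi_0)\,\sigma\sqrt{8n/\pi}.
  \end{align}
\end{theorem}
\noindent
\emph{Remark 1:} The right-most term of (\ref{HilbergExact}) is
asymptotically the entropy of all the visited scenery. This amount of
information is immediate if the steps are observed too, the setting of
\cite{Aaronson12,Austin14}. For hidden steps, the question is a
quantitative form of scenery reconstruction. The scenery can be
recovered from two colours for the simple walk \cite{Matzinger05}, and
from sufficiently many colours for bounded steps \cite{LoweOther04}.
See \cite{LemberMatzinger08,HartOther11} for partial recovery in other
cases. The known bound on the number of observations is a polynomial of
unspecified degree \cite{MatzingerRolles03}. We do not claim exact
recovery, but we obtain the optimal order of information, already for
two colours and heavy-tailed steps.
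\\
\emph{Remark 2:} Thus records satisfy (\ref{Laws}) with $h_1>0$ and
\begin{align}
  \alpha=1+1/\beta,\qquad 1/2\le\beta<1.
\end{align}
Both pairs of empirical values quoted above lie near this curve. We do
not propose records as models of texts, since the long repetitions that
we exhibit are runs of one colour.

The article is organized as follows. Section \ref{secEntropy} bounds
the R\'enyi entropies by means of a moment estimate. Sections
\ref{secLower} and \ref{secUpper} contain the lower and the upper bound
for the repetition time. In Section \ref{secRecognition}, we construct
a test that recognizes a piece of scenery in the record. In Section
\ref{secInformation}, we use it to bound the mutual information.
Section \ref{secFinal} assembles the theorems.

\section{Sandwiching the R\'enyi entropies}
\label{secEntropy}

From now on, $(X_i)_{i\in\Z}$ is a record of index $s$. Symbols $c$ and
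$C$ denote positive constants that may change from line to line. We
write $q_t(x):=P(S_t=x)$, $q:=q_1$, $\bar q_t:=\max_x q_t(x)$,
$V_n:=\klam{S_1,\ldots,S_n}$, and
\begin{align}
  \psi(k,\ell):=P\okra{\max_{t\le k}\abs{S_t}\le\ell},
  \qquad
  K:=k^{1/(1+s)}.
\end{align}
The shift of the scenery by $x$ is $\vartheta^x$. We will use four
classical facts.
\begin{lemma}
  \label{theoClassical}
  For a walk as in Definition \ref{defiRecord}:
  \begin{enumerate}
  \item (Marcinkiewicz-Zygmund) For $1\le r<s$, we have
    $\mean\abs{Y_1}^r<\infty$ and $S_n=o(n^{1/r})$ almost surely.
  \item (Local limit theorem \cite{IbragimovLinnik71}) Uniformly in
    $x$,
    $q_t(x)+q_{t+1}(x)=2t^{-1/s}\okra{f(xt^{-1/s})+o(1)}$, where the
    stable density $f$ is bounded, continuous, and positive. In
    particular, $\bar q_t\le C(t+1)^{-1/s}$.
  \item (Donsker-Varadhan \cite{DonskerVaradhan79})
    $-\log\mean p^{\card V_k}\simeq\kappa K$.
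  \item (Mogul'skii \cite{Mogulskii74})
    $-\log\psi(k,\ell)\simeq\lambda k(2\ell)^{-s}$ if $\ell\to\infty$
    and $k/\ell^s\to\infty$.
  \end{enumerate}
\end{lemma}
In \cite{DonskerVaradhan79}, the eigenvalue is minimized over open sets
of unit measure. The minimum is attained by an interval
\cite{BanuelosOther01}.

The central quantity is the square root of the collision probability in
a fixed scenery,
\begin{align}
  U_k:=\okra{\sum_{w\in\X^k}P(X_1^k=w|\xi)^2}^{1/2}.
\end{align}
The next proposition says that its moments are no larger, to the
leading order, than the contribution of the single word $0^k$.
\begin{proposition}
  \label{theoMoment}
  For $1/2\le\theta\le 1$, we have
  \begin{align}
    \mean U_k^\theta\le\exp\okra{-(\kappa-o(1))(\theta k)^{1/(1+s)}}.
  \end{align}
\end{proposition}
\begin{proof}
  We first separate the long steps. Fix $1<r<s$. The Cauchy-Schwarz
  inequality gives
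  $\sum_{\abs{y}>\rho}q(y)^{1/2}\le C\rho^{(1-r)/2}$. Hence there is an
  integer $1\le\rho\le k^C$ such that
  \begin{align}
    \label{LongSteps}
    \sum_{\abs{y}>\rho}(2q(y))^\theta\le 1/k.
  \end{align}
  Let $Q$ be the convolution with $q$, a self-adjoint contraction of
  $\ell^2(\Z)$. Write $Q=\sum_{y\in\mathcal{Y}}Q_y$, where
  $\mathcal{Y}:=\klam{0}\cup\klam{y:\abs{y}>\rho}$, operator $Q_0$ is
  the convolution with $q$ restricted to $[-\rho,\rho]$, and
  $Q_yf(x):=q(y)f(x-y)$ for $y\neq0$. Put $\omega(0):=1$ and
  $\omega(y):=2q(y)$ for $y\ne0$. Let $\Pi_a$ be the multiplication by
  $\boole{\xi_x=a}$. For $\mathbf{y}\in\mathcal{Y}^k$ and $w\in\X^t$
  with $0\le t\le k$, define
  \begin{align}
    f^{\mathbf{y}}_w:=\Pi_{w_t}Q_{y_t}\cdots\Pi_{w_1}Q_{y_1}\delta_0\ge0.
  \end{align}
  Then $P(X_1^k=w|\xi)=\sum_{\mathbf{y}}\|f^{\mathbf{y}}_w\|_1$.

  Fix $\mathbf{y}$. Let $d\in\klam{1,2}$ be the period of the walk. For
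  $w\in\X^t$, function $f^{\mathbf{y}}_w$ is supported on sites of one
  colour in $B\cap(t+d\Z)$, where
  \begin{align}
    B:=\bigcup_{t=0}^k\okra{y_1+\ldots+y_t+[-k\rho,k\rho]}
  \end{align}
  does not depend on $\xi$ and has at most $k^C$ sites. Let $\Pi_{a,t}$
  be the projection onto the sites of colour $a$ in $B\cap(t+d\Z)$, and
  let
  \begin{align}
    \mu_t:=\max\klam{1/2,\ \max_a\norm{Q\Pi_{a,t}}}\le 1.
  \end{align}
  For $f=f^{\mathbf{y}}_w$ with $w\in\X^t$ and any $y\in\mathcal{Y}$, we
  have
  \begin{align}
    \sum_{a}\norm{\Pi_aQ_yf}_2^2=\norm{Q_yf}_2^2
    \le\omega(y)^2\mu_t^2\norm{f}_2^2.
  \end{align}
  Indeed, for $y=0$ we use $0\le Q_0f\le Qf$, and for $y\neq0$ we use
  $\mu_t\ge1/2$. Iterating, and applying
  $\norm{f}_1^2\le\norm{f}_2^2\card B$ and the triangle inequality, we
  obtain
  \begin{align}
    U_k\le k^C\sum_{\mathbf{y}}\prod_{t=1}^k\omega(y_t)
    \prod_{t=0}^{k-1}\mu_t,
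  \end{align}
  where $\mu_t$ depends on $\mathbf{y}$. The sequence $(\mu_t)$ has
  period $d$, and $\mu_0,\ldots,\mu_{d-1}$ are independent since they
  depend on disjoint sets of sites. Put
  $m:=\floor{\theta\floor{k/d}/2}$. By subadditivity of
  $x\mapsto x^\theta$ and by (\ref{LongSteps}),
  \begin{align}
    \label{Product}
    \mean U_k^\theta\le k^C(1+1/k)^k\sup_{\mathbf{y}}
    \prod_{t=0}^{d-1}\mean\mu_t^{2m}.
  \end{align}

  Operator $\Pi_{a,t}Q^2\Pi_{a,t}$ is non-negative definite, so
  \begin{align}
    \norm{Q\Pi_{a,t}}^{2m}\le\tr\okra{\Pi_{a,t}Q^2\Pi_{a,t}}^m
    \le\sum_{x\in B}P\okra{\xi_{x+S_{2j}}=a\text{ for }1\le j\le m
    \,\middle|\,\xi}.
  \end{align}
  Therefore
  $\mean\mu_t^{2m}\le 4^{-m}+k^C\mean p^{\card\klam{S_2,S_4,\ldots,S_{2m}}}$.
  The walk $(S_{2j}/d)_j$ satisfies Definition \ref{defiRecord} with $b$
  replaced by $2d^{-s}b$. This multiplies $\lambda$ by $2d^{-s}$. Thus
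  Lemma \ref{theoClassical}.3 yields
  \begin{align}
    -\log\mean\mu_t^{2m}\ge(\kappa-o(1))(2d^{-s}m)^{1/(1+s)}
    =\frac{\kappa-o(1)}{d}(\theta k)^{1/(1+s)},
  \end{align}
  uniformly in $\mathbf{y}$. We conclude by (\ref{Product}).
\end{proof}

The entropies can be compared with $U_k$ directly.
\begin{proposition}
  \label{theoSandwichEntropy}
  For $2\le\gamma\le\infty$ and $0\le i\le\infty$, we have
  \begin{align}
    \mean p^{\card V_k}\le
    \mean\norm{P(X_1^k=\cdot\,|X_{k+1}^{k+i})}_\gamma\le\mean U_k.
  \end{align}
\end{proposition}
\begin{proof}
  The left-hand side is $P(X_1^k=0^k)$, which gives the first
  inequality. By convexity, the middle term does not decrease if we
  replace $\gamma$ by $2$ and condition on
  $\xi':=\vartheta^{S_{k+1}}\xi$ and $(Y_t)_{t>k+1}$, which determine
  $X_{k+1}^\infty$. The scenery $\xi'$ is distributed as $\xi$ and is
  independent of the walk. The reversed block $(X_k,\ldots,X_1)$ is
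  read in $\xi'$ by the walk with steps $-Y_{k+1},\ldots,-Y_2$. By
  symmetry, the resulting expectation is $\mean U_k$.
\end{proof}

\section{Lower bound for the repetition time}
\label{secLower}

A union bound averaged over all sceneries is dominated by those which
the walk is unlikely to meet. We apply the union bound in a fixed
scenery and then take a fractional moment. Note that $\theta_s\ge1/2$.
\begin{proposition}
  \label{theoLower}
  Let $0<\epsilon<1$. Almost surely, for sufficiently large $k$, we
  have $\log R^{(2)}_k>(1-\epsilon)\Theta_s\kappa K$.
\end{proposition}
\begin{proof}
  Put $\theta:=\theta_s$, $n:=\floor{e^{(1-\epsilon)\Theta_s\kappa K}}$,
  and $N:=n^{1/s+\eta}$ for a small $\eta>0$. Let
  \begin{align}
    E_k&:=\okra{R^{(2)}_k\le n,\ \max_{t\le n}\abs{S_t}\le N},
    &
    W&:=\okra{\sum_{t=0}^n\bar q_t}\sum_{\abs{x}\le N}U_k\circ\vartheta^x.
  \end{align}
  Fix the scenery and let $P_x(w)$ be the probability of reading $w$
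  after a start at $x$. We bound the probability that
  $X_{j+1}^{j+k}=X_{i+1}^{i+k}$ and $\abs{S_j},\abs{S_i}\le N$, where
  $0\le j<i\le n$. If $i-j\ge k$ then, by the Markov property and the
  Cauchy-Schwarz inequality, it is at most
  \begin{align}
    \bar q_j\bar q_{i-j-k}\sum_{\abs{x},\abs{y}\le N}\sum_wP_x(w)P_y(w)
    \le\bar q_j\bar q_{i-j-k}
    \okra{\sum_{\abs{x}\le N}U_k\circ\vartheta^x}^2.
  \end{align}
  If $i-j<k$ then $X_{i+1}^{i+k}$ must be the periodic continuation of
  $X_{j+1}^i$. This is one word, known at time $i$, so the probability
  is at most $\bar q_i\sum_{\abs{x}\le N}U_k\circ\vartheta^x$. Summing
  over $i$ and $j$, we obtain
  \begin{align}
    P(E_k|\xi)\le\min\klam{1,W^2+kW}\le(k+1)W^\theta.
  \end{align}
  Since $\sum_{t\le n}\bar q_t\le Cn^{1-1/s}$, it follows that
  \begin{align}
    P(E_k)\le Ck\,n^{\theta(1-1/s)+1/s+\eta}\,\mean U_k^\theta.
  \end{align}
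  By (\ref{Theta}), we have
  $\kwad{\theta(1-1/s)+1/s}\Theta_s=\theta^{1/(1+s)}$. Hence, for $\eta$
  small enough, Proposition \ref{theoMoment} gives $P(E_k)\le e^{-cK}$
  for large $k$. This is summable. By Lemma \ref{theoClassical}.1,
  $\max_{t\le n}\abs{S_t}\le N$ for large $k$ almost surely. The
  Borel-Cantelli lemma finishes the proof.
\end{proof}

\section{Upper bound for the repetition time}
\label{secUpper}

For the converse, it suffices to find a run of length $k+1$. The walk
has to meet a monochromatic interval and to stay in it during one of
its visits. These two requirements give the two terms in
(\ref{Chebyshev}) below.
\begin{proposition}
  \label{theoUpper}
  Let $\epsilon>0$. Almost surely, for sufficiently large $k$, we have
  $\log R^{(2)}_k\le(1+\epsilon)\Theta_s\kappa K+\log(2k)$.
\end{proposition}
\begin{proof}
  Put $u:=(\theta_ss\lambda/\nu)^{1/(1+s)}$. Then
  $\lambda u^{-s}=\nu u/(s\theta_s)$ and
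  $\nu u=\theta_s^{1/(1+s)}\kappa s/(1+s)$. Checking the cases
  $s^2\le s+1$ and $s^2>s+1$ separately, we find
  \begin{align}
    \label{Choice}
    \nu u+\lambda u^{-s}=\Theta_s\kappa,
    \qquad
    s\nu u\le\Theta_s\kappa.
  \end{align}
  Let $\ell:=\floor{uK/2}$. By Lemma \ref{theoClassical}.4,
  \begin{align}
    \psi:=\psi(k,\ell)=e^{-(\lambda u^{-s}+o(1))K},
    \qquad
    \chi:=p^{2\ell+1}=e^{-(\nu u+o(1))K}.
  \end{align}
  Let $A_t$ be the event that $\abs{S_{t+i}-S_t}\le\ell$ for
  $0\le i\le k$ and that $\xi$ equals $0$ on $[S_t-\ell,S_t+\ell]$. We
  have $P(A_t)=\psi\chi$. For $t\ge1$, event $A_t$ implies
  $X_t^{t+k}=0^{k+1}$ and so $R^{(2)}_k\le t$.

  Let $t'\ge t+2k$. Given the walk, the probability that both intervals
  have colour $0$ equals $\chi^2$ if $\abs{S_{t'}-S_t}>2\ell$, and is at
  most $\chi$ otherwise. The two confinement events and the increment
  $S_{t'}-S_{t+k}$ depend on disjoint sets of steps. Hence
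  \begin{align}
    P(A_t\cap A_{t'})\le\psi^2\chi^2+\psi^2\chi(4\ell+1)\bar q_{t'-t-k}.
  \end{align}
  Put $N:=\floor{e^{(1+\epsilon)\Theta_s\kappa K}}$ and apply the
  Chebyshev inequality to the number of $t\in\klam{2k,4k,\ldots,2kN}$
  for which $A_t$ occurs. We obtain
  \begin{align}
    \label{Chebyshev}
    P(R^{(2)}_k>2kN)\le\frac{1}{N\psi\chi}+\frac{C\ell}{N^{1/s}\chi}.
  \end{align}
  By (\ref{Choice}), both terms are at most $e^{-cK}$ for large $k$. The
  claim follows by the Borel-Cantelli lemma.
\end{proof}

\section{Recognizing the scenery}
\label{secRecognition}

The lower bounds in Theorem \ref{theoHilberg} rest on a test that tells
whether a piece of the record was read in a given piece of scenery.
Such tests are a standard ingredient of scenery reconstruction, see
\cite{MatzingerPachon12,LemberMatzinger08}, and the use of correlations
to distinguish sceneries goes back to \cite{BenjaminiKesten96}. We need
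a test whose false alarms are much less likely than its correct alarms.
We get it from correlations in a high dimension.

For a finite $A\subset\Z$, let
$\chi_A:=\boole{\xi_x=0\text{ for all }x\in A}$. Consider sums
$F=\sum_Ac_A\chi_A$ over sets of bounded cardinality, where
$\sum_A\abs{c_A}<\infty$. For such sums, put
\begin{align}
  \langle F,G\rangle:=\sum_{x\in\Z}\cov(F,G\circ\vartheta^x).
\end{align}
The covariance of $\chi_A$ and $\chi_{A'+x}$ lies in
$[0,p^{\card A'}]$, and it is non-zero for at most
$\card A\cdot\card A'$ values of $x$. Thus the series converges
absolutely and defines a shift-invariant semi-inner product, for which
finite sums are dense. Examples of such sums are
\begin{align}
  G_k:=P(X_1^k=0^k|\xi)=\sum_AP(V_k=A)\chi_A.
\end{align}
\begin{lemma}
  \label{theoDimension}
  For every $D$, the linear span of $G_1,G_2,\ldots$ contains $D$
  orthonormal functions.
\end{lemma}
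\begin{proof}
  We have $0\le\langle G_j,G_k\rangle\le jk\mean G_k$, where
  $\mean G_k=e^{-(\kappa+o(1))K}$. On the other hand,
  $\langle G_k,G_k\rangle\ge\var G_k$ and
  $\mean G_k^2\ge p^{2\ell+1}\psi(k,\ell)^2$ for every $\ell$.
  Optimizing over $\ell$ by Lemma \ref{theoClassical}.4, we get
  \begin{align}
    \mean G_k^2\ge\exp\okra{-(2^{1/(1+s)}\kappa+o(1))K}.
  \end{align}
  Since $2^{1/(1+s)}<2$, we infer that
  $\langle G_j,G_k\rangle/\langle G_k,G_k\rangle^{1/2}\to0$ as
  $k\to\infty$, for every $j$. Unit vectors cannot tend weakly to zero
  in a space of finite dimension.
\end{proof}

For an integer $\ell$, put $T:=\floor{\epsilon_0\ell^s}$ and
$\mathcal{C}:=(\max_{t\le T}\abs{S_t}\le\ell)$. By the L\'evy maximal
inequality and the convergence to the stable law, we can fix
$\epsilon_0>0$ and $0<c_1<1$ such that, for all large $\ell$,
\begin{align}
  \label{Steering}
  P(\mathcal{C})\ge1/2,
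  \qquad
  P(\abs{S_T-x}\le\ell)\ge c_1\text{ for }\abs{x}\le10\ell.
\end{align}
\begin{lemma}
  \label{theoTest}
  There is $c_2>0$ with the following property. For every $\delta>0$
  and all sufficiently large $\ell$, there is a test which, given a
  word in $\X^T$ and the scenery on $(-4\ell,4\ell)$, accepts
  \begin{enumerate}
  \item any fixed word with probability at most $\delta$;
  \item the word $(\xi_{x+S_t})_{t=1}^T$ with probability at least
    $c_2$ given $\mathcal{C}$, for any $\abs{x}\le\ell$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Fix $D$ and orthonormal functions $F_i=\sum_{j=1}^kc_{ij}G_j$, where
  $1\le i\le D$. Approximate them by finite sums $F'_i$, centered by
  adding constants, so that $\langle F'_i,F_i\rangle\ge3/4$ and the Gram
  matrix of the $F'_i$ has norm at most $3/2$. Put
  $f_i(w):=\sum_jc_{ij}(\boole{w_1^j=0^j}-\mean G_j)$ for $w\in\X^k$.
  Define vectors $\Xi,Z\in\mathbb{R}^D$ by
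  \begin{align}
    \Xi_i:=\frac{1}{\sqrt\ell}\sum_{\abs{y}\le3\ell}F'_i\circ\vartheta^y,
    \qquad
    Z_i:=\frac{\sqrt\ell}{T}\sum_{t=0}^{T-k}f_i(w_{t+1}^{t+k}),
    \quad w\in\X^T.
  \end{align}
  We let $\ell\to\infty$ with $D$ fixed. Eventually, $\Xi$ depends only
  on the scenery in $(-4\ell,4\ell)$. Its summands are bounded,
  centered, and finitely dependent. Hence its covariance matrix tends
  to $6$ times the Gram matrix, and
  $\mean\Xi_i^4\to3(6\langle F'_i,F'_i\rangle)^2$. So, for large $\ell$,
  \begin{align}
    \label{XiMoments}
    \mean(\Xi\cdot v)^2\le10\text{ for unit vectors }v,
    \qquad
    \mean\abs{\Xi}^4\le300D^2.
  \end{align}

  Now let $w=(\xi_{x+S_t})_{t=1}^T$, which is distributed as $X_1^T$.
  For $t\ge k$, averaging first over the scenery gives
  \begin{align}
    \cov\okra{f_i(X_1^k),f_i(X_{t+1}^{t+k})}
    &=\sum_yq_{t-k}(y)\Gamma_i(y),
    \\
    \Gamma_i(y)&:=\sum_{j,j'}c_{ij}c_{ij'}
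    \mean\kwad{p^{\card(V_j\cup(S_k+y+V'_{j'}))}-p^{\card V_j+\card V'_{j'}}},
    \nonumber
  \end{align}
  where $V'_{j'}$ is the range of an independent walk. Function
  $\Gamma_i$ is absolutely summable, with the sum
  $\langle F_i,F_i\rangle=1$. By Lemma \ref{theoClassical}.2, the
  expression $T^{1/s-2}\sum_{t\ge0}(T-2k+1-t)_+q_t(y)$ is bounded
  uniformly in $y$, and for each $y$ it tends to the same limit, which
  depends only on the walk. The lags $t<k$ contribute $O(\ell/T)=o(1)$
  to $\mean Z_i^2$. By dominated convergence, $\mean Z_i^2$ tends to a
  constant that depends only on the walk. So there is $C_0$, not
  depending on $D$, such that for large $\ell$,
  \begin{align}
    \label{ZMoment}
    \mean\okra{\abs{Z}^2\,\middle|\,\mathcal{C}}\le C_0D.
  \end{align}

  On $\mathcal{C}$, the word is read within $[-2\ell,2\ell]$. For large
  $\ell$, the sum $\Xi_i$ contains all shifts of $F'_i$ that depend on
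  these sites. Hence, on $\mathcal{C}$,
  \begin{align}
    \mean\okra{\Xi\cdot Z\,\middle|\,S_1^T}
    =\frac1T\sum_{t=0}^{T-k}\sum_{i,j}c_{ij}
    \left\langle F'_i,\chi_{\klam{S_{t+1},\ldots,S_{t+j}}}\right\rangle.
  \end{align}
  The right-hand side is an average of a bounded function of $k$
  consecutive steps. It converges in $L^1$ to
  $\sum_i\langle F'_i,F_i\rangle\ge3D/4$. As $P(\mathcal{C})\ge1/2$, we
  get $\mean(\Xi\cdot Z|\mathcal{C})\ge D/2$ for large $\ell$.

  Put $W:=(\Xi\cdot Z)_+/\abs{Z}$, with $W:=0$ for $Z=0$. The test
  accepts if $W^2\ge D/(8C_0)$. By the Cauchy-Schwarz inequality and
  (\ref{ZMoment}), we have $\mean(W^2|\mathcal{C})\ge D/(4C_0)$. By
  (\ref{XiMoments}), we have $\mean(W^4|\mathcal{C})\le300D^2$. The
  Paley-Zygmund inequality yields claim 2 with $c_2$ not depending on
  $D$. For a fixed word, $Z$ is deterministic, and (\ref{XiMoments})
  bounds the probability of acceptance by $80C_0/D$. This is at most
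  $\delta$ for large $D$.
\end{proof}

We will chain about $\log n$ such tests. To give the chain many trials,
we need standard estimates for the hitting times
$\tau_x:=\inf\klam{t\ge1:S_t=x}$.
\begin{lemma}
  \label{theoReturns}
  We have $\mean\card V_n\le Cn^{1/s}$, and $P(\tau_x\le n)\ge c$ for
  large $n$ and $\abs{x}\le(2n)^{1/s}$. Moreover, for $1\le u\le v/2$,
  \begin{align}
    \label{Gap}
    P(S_t\neq0\text{ for }u<t\le v)\le C(u/v)^{1-1/s}.
  \end{align}
\end{lemma}
\begin{proof}
  Let $g(n):=\sum_{t=0}^nq_t(0)\asymp n^{1-1/s}$. For any $u\le v$,
  splitting at the last zero in $[0,u]$ shows that the probability in
  (\ref{Gap}) equals $\sum_{t=0}^uq_t(0)P(\tau_0>v-t)$. Taking $u=v$, we
  get $P(\tau_0>v)\le1/g(v)$. This implies (\ref{Gap}) and the bound
  for $\mean\card V_n=\sum_{t=0}^{n-1}P(\tau_0>t)$. The remaining claim
  follows from $\sum_{t=1}^nq_t(x)\le P(\tau_x\le n)g(n)$ and Lemma
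  \ref{theoClassical}.2.
\end{proof}

In the rest of the paper, $\epsilon:=(1-1/s)/20$ and
$u:=\lceil n^\epsilon\rceil$.
\begin{proposition}
  \label{theoMarks}
  For large $n$, there are integers $t_n,\Lambda_n=O(\log n)$ and sets
  $\mathcal{T}_n\subset\X^{t_n}\times\X^{2\Lambda_n+1}$ with the
  following properties. Call a time $t\ge t_n$ marked for $x$ if
  $(X_{t-t_n+1}^t,\xi_{x-\Lambda_n}^{x+\Lambda_n})\in\mathcal{T}_n$.
  \begin{enumerate}
  \item For every word $w$, we have
    $P((w,\xi_{-\Lambda_n}^{\Lambda_n})\in\mathcal{T}_n)\le n^{-4}$.
  \item With probability at least $P(\tau_x\le n-\sqrt n)-o(1)$,
    uniformly in $x$, there are $u$ times in $[t_n,n-u]$ that are
    marked for $x$ and are at least $u$ apart.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Put $\eta:=\epsilon/(2\log(2/c_1))$ and $J:=\floor{\eta\log n}$. Choose
  $\delta$ with $2\delta^{c_2/2}\le e^{-5/\eta}$, and fix $\ell$ for which
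  (\ref{Steering}) and Lemma \ref{theoTest} hold. Put $t_n:=2JT$ and
  $\Lambda_n:=8J\ell$. For $0\le j<J$, apply the test to the subword
  $w_{2jT+1}^{2jT+T}$ and the scenery on $B_j:=8j\ell+(-4\ell,4\ell)$.
  Let $\mathcal{T}_n$ consist of the pairs for which at least $c_2J/2$
  tests accept. The intervals $B_j$ are disjoint. So the probability in
  claim 1 is at most $2^J\delta^{c_2J/2}\le n^{-4}$.

  Define a law $\tilde P$ by generating the first $t_n$ steps in $J$
  stages, leaving the scenery unchanged. In stage $j$, the first $T$
  steps are conditioned to keep the walk within $\ell$ of $S_{2jT}$. The
  next $T$ steps are conditioned to bring it within $\ell$ of
  $8(j+1)\ell$. By (\ref{Steering}), we have $d\tilde P/dP\le(2/c_1)^J$.
  Under $\tilde P$, the outcome of test $j$ depends only on $S_{2jT}$,
  the next $T$ steps, and the scenery on $B_j$. So it is positive with
  probability at least $c_2$, given the earlier stages and the scenery
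  on the earlier intervals. Thus time $t_n$ is marked for $0$ with
  $\tilde P$-probability tending to $1$. Consequently, for a set of
  sceneries of probability tending to $1$,
  \begin{align}
    \label{Quenched}
    P(t_n\text{ is marked for }0\,|\,\xi)
    \ge\tfrac12(c_1/2)^J\ge n^{-\epsilon}.
  \end{align}

  The walk is recurrent. Let $\rho_1:=\tau_x$, and let $\rho_{i+1}$ be the
  first visit to $x$ after time $\rho_i+u$. By (\ref{Gap}), the
  probability that $\rho_{i+1}-\rho_i>n^{1/4}$ for some $i\le u^3$ is
  $O(n^{3\epsilon-(1/4-\epsilon)(1-1/s)})=o(1)$. Moreover,
  $u^3n^{1/4}+t_n+u\le\sqrt n$ and $t_n\le u$ for large $n$. Given $\xi$,
  the events that $\rho_i+t_n$ is marked for $x$ are independent. If
  $\vartheta^x\xi$ satisfies (\ref{Quenched}), each has probability at
  least $1/u$. Then at least $u$ of the first $u^3$ of them occur, with
  probability tending to $1$. This proves claim 2.
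\end{proof}

\section{Sandwiching the mutual information}
\label{secInformation}

We will use a consequence of the data-processing inequality. If an
event has probability $a$ under the joint law of $(X,Y)$ and at most
$a'\le1$ under the product of the marginals, then
\begin{align}
  \label{Processing}
  I(X;Y)\ge a\log(1/a')-\log2.
\end{align}
\begin{proposition}
  \label{theoOrder}
  We have $I(X_1^n;\xi)\le H_1(\xi_0)\mean\card V_n$ and
  $I(X_1^n;\xi)\asymp n^{1/s}$.
\end{proposition}
\begin{proof}
  The upper bounds follow by Lemma \ref{theoReturns} and
  \begin{align}
    I(X_1^n;\xi)\le I(X_1^n,S_1^n;\xi)=H_1(X_1^n|S_1^n)
    =H_1(\xi_0)\mean\card V_n.
  \end{align}
  For $\abs{x}\le n^{1/s}$, consider the event that some $t\le n$ is
  marked for $x$. By Proposition \ref{theoMarks} and Lemma
  \ref{theoReturns}, its probability is at least $c$. Under the product
  of the laws of $X_1^n$ and $\xi_{x-\Lambda_n}^{x+\Lambda_n}$, it is at
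  most $n^{-3}$. By (\ref{Processing}),
  $I(X_1^n;\xi_{x-\Lambda_n}^{x+\Lambda_n})\ge c\log n$ for large $n$. We
  can choose $cn^{1/s}/\log n$ disjoint blocks of this form. They are
  independent, so $I(X_1^n;\xi)$ is at least the sum of their
  contributions.
\end{proof}

For bounded steps, we can do better. The averages of the record after
the marked times determine the next $c\log^2n$ colours, up to a short
list. We apply the following bound by Borwein, Erd\'elyi, and K\'os. A
similar use of power series with restricted coefficients is known in
trace reconstruction \cite{DeOther17,NazarovPeres17}. The additional
difficulty here is that the position of the walk at the marked times is
unknown.
\begin{lemma}[\cite{BorweinOther99}]
  \label{theoBEK}
  There is an absolute constant $C_1$ such that
  $\sup_{1-\delta\le z<1}\abs{g(z)}\ge e^{-C_1/\delta}$ for
  $0<\delta\le1$ and every $g$ analytic in the unit disc with $g(0)=1$
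  and $\abs{g(z)}\le1/(1-\abs{z})$.
\end{lemma}

\begin{lemma}
  \label{theoList}
  Assume that the steps are bounded. There are integers
  $m\asymp\log^2n$ and $\Lambda=O(\log n)$, and for each $x$ a list
  $\mathcal{L}_x\subset\X^m$ determined by $X_1^n$ and
  $(\xi_y)_{y<x+\Lambda}$, such that, uniformly in $x$, we have
  $\card\mathcal{L}_x\le e^{o(m)}$ surely and
  \begin{align}
    P\okra{\xi_{x+\Lambda}^{x+\Lambda+m-1}\in\mathcal{L}_x}
    \ge P(\tau_x\le n-\sqrt n)-o(1).
  \end{align}
\end{lemma}
\begin{proof}
  \emph{Step 1: Averages.} Let $\abs{Y_1}\le y_0$ for an integer $y_0$
  and put $\Lambda:=\Lambda_n+y_0t_n+1$. If $\abs{S_t-x}\ge\Lambda$ then,
  given the walk, block $X_{t-t_n+1}^t$ is independent of
  $\xi_{x-\Lambda_n}^{x+\Lambda_n}$. Hence, with probability at least
  $1-n^{-3}$, each time $t\le n$ marked for $x$ satisfies
  $\abs{S_t-x}<\Lambda$.

  Let $\rho_1$ be the first marked time and let $\rho_{i+1}$ be the first
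  marked time not earlier than $\rho_i+u$. Given $\xi$, these are
  stopping times of the walk. If $\rho_u>n-u$, we let the list be empty.
  Otherwise, let $\mu$ be the empirical distribution of $S_{\rho_i}-x$
  for $i\le u$, and put $\eta_a(y):=\boole{\xi_{x+y}=a}$ and
  $D_a(t):=u^{-1}\sum_{i\le u}\boole{X_{\rho_i+t}=a}$. Consider the
  condition
  \begin{align}
    \label{Azuma}
    \abs{D_a(t)-\sum_{v,y}\mu(v)q_t(y-v)\eta_a(y)}\le u^{-1/3}
    \text{ for all } 0\le t\le u,\ a\in\X.
  \end{align}
  For fixed $t$ and $a$, the difference is an average of $u$ martingale
  differences bounded by $1$, which we set to zero when
  $\rho_i=\infty$. Let $\mathcal{G}$ be the event that $\rho_u\le n-u$,
  $\mu$ is supported on $(-\Lambda,\Lambda)$, and (\ref{Azuma}) holds.
  By the Azuma inequality and Proposition \ref{theoMarks}, we have
  $P(\mathcal{G})\ge P(\tau_x\le n-\sqrt n)-o(1)$.

  \emph{Step 2: The Green function.} Put
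  $M(\zeta):=\mean e^{\zeta Y_1}=\hat q(\pm i\zeta)$. For small
  $\zeta>0$, we claim that
  \begin{align}
    \label{Green}
    \sum_{t\ge0}\frac{q_t(y)}{M(\zeta)^t}
    =\frac{1}{2\pi}\int_{-\pi}^\pi
    \frac{e^{i\abs{y}z}\,dz}{1-\hat q(z)/M(\zeta)}
    =\frac{M(\zeta)}{M'(\zeta)}e^{-\zeta\abs{y}}+r_y(\zeta),
  \end{align}
  where the functions $r_y$ are analytic in a fixed disc around $0$ and
  satisfy $\abs{r_y}\le Ce^{-c\abs{y}}$ there. Indeed, $\hat q$ is a
  trigonometric polynomial. In a narrow strip
  $\abs{\operatorname{Im}z}\le c$, the only zero of $1-\hat q$ modulo
  $2\pi$ is the double zero at $0$. For small complex $\zeta$, the
  denominator in (\ref{Green}) is therefore bounded away from zero on
  the edges of the strip. By the Rouch\'e theorem, its only zeros
  inside are $\pm i\zeta$. Moving the path of integration to the upper
  edge gives the residue term and the remainder $r_y$.

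  Fix a constant $C_2>4(3+C_1)/\epsilon$. Put $\delta:=C_2/\log n$ and
  $m:=\floor{\delta^{-2}}$. For $\zeta\in[\delta,3\delta]$, define
  \begin{align}
    \Delta_a(\zeta)&:=\frac{M'(\zeta)}{M(\zeta)}
    \sum_{t=0}^u\frac{D_a(t)}{M(\zeta)^t},
    &
    A^\pm_a(\zeta)&:=\sum_{j\ge0}\eta_a(\pm(\Lambda+j))e^{-\zeta j}.
  \end{align}
  Functions $\Delta_a$ and $A^-_a$ are determined by the available
  data, and $A^\pm_a=O(\log n)$. Since $M(\zeta)-1\asymp\log^{-2}n$,
  formulas (\ref{Azuma}) and (\ref{Green}) show that on $\mathcal{G}$,
  for large $n$,
  \begin{align}
    \label{Equation}
    \abs{\Delta_a-f_+A^+_a-f_-A^-_a-f_a}\le u^{-1/4}
    \text{ on }[\delta,3\delta],
  \end{align}
  where
  \begin{align}
    f_\pm(\zeta)&:=\sum_v\mu(v)e^{-\zeta(\Lambda\mp v)},
    \\
    f_a(\zeta)&:=\sum_v\mu(v)\kwad{
    \sum_{\abs{y}<\Lambda}\eta_a(y)e^{-\zeta\abs{y-v}}
    +\frac{M'(\zeta)}{M(\zeta)}\sum_y\eta_a(y)r_{y-v}(\zeta)}.
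  \end{align}
  Moreover, $f_+\ge e^{-6\delta\Lambda}\ge c_3$ on $[\delta,3\delta]$ for
  a constant $c_3>0$.

  \emph{Step 3: The unknown functions have short descriptions.} On
  $\mathcal{G}$, each of $f_+$, $f_-$, and $f_a$ is analytic and bounded
  by $C\Lambda e^{2\Lambda/\sqrt{\log n}}\le n$ in the disc
  $\abs{\zeta}\le1/\sqrt{\log n}$. Hence its Taylor coefficients in the
  variable $\zeta\sqrt{\log n}$, which are real, lie in $[-n,n]$. On
  $[\delta,3\delta]$, this variable is at most $3C_2/\sqrt{\log n}$.
  Truncate the series at degree $\lceil5\log n/\log\log n\rceil$ and
  round the coefficients to multiples of $n^{-2}$. For large $n$, the
  error on $[\delta,3\delta]$ is at most $1/n$. The resulting polynomials
  belong to a deterministic family $\mathcal{P}$ with
  \begin{align}
    \log\card\mathcal{P}=O(\log^2n/\log\log n)=o(m).
  \end{align}

  \emph{Step 4: The list.} Consider any $2+\card\X$ polynomials
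  $p_+,p_-,(p_a)_{a\in\X}$ from $\mathcal{P}$ such that $p_+\ge c_3/2$ on
  $[\delta,3\delta]$. Call a colouring of $[x+\Lambda,\infty)$ compatible
  with them if its series $A^+_a$ satisfy
  \begin{align}
    \abs{\Delta_a-p_+A^+_a-p_-A^-_a-p_a}\le2u^{-1/4}
    \text{ on }[\delta,3\delta]\text{ for all }a\in\X.
  \end{align}
  Let $\mathcal{L}_x$ consist of the prefixes of length $m$ of all
  colourings compatible with some choice of the polynomials. By
  (\ref{Equation}) and Step 3, the true prefix is on the list on event
  $\mathcal{G}$.

  It remains to show that one choice of the polynomials contributes at
  most one prefix. The series $A^+_a$ of two compatible colourings
  differ by at most $8u^{-1/4}/c_3$ on $[\delta,3\delta]$. Suppose that
  the colourings first differ at an index $j<m$. For a suitable colour
  $a$, the difference of the series is $e^{-\zeta j}g(e^{-\zeta})$, where
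  $g(0)=1$ and $g$ has coefficients in $\klam{-1,0,1}$. By Lemma
  \ref{theoBEK} applied to $z\mapsto g(e^{-\delta}z)$, the supremum of
  the absolute difference on $[\delta,3\delta]$ is at least
  \begin{align}
    e^{-3\delta m}e^{-C_1/\delta}\ge n^{-(3+C_1)/C_2}.
  \end{align}
  For large $n$, this exceeds $8u^{-1/4}/c_3$ by the choice of $C_2$, a
  contradiction.
\end{proof}

\begin{proposition}
  \label{theoExact}
  If the steps are bounded then
  $I(X_1^n;\xi)\simeq H_1(\xi_0)\,\sigma\sqrt{8n/\pi}$.
\end{proposition}
\begin{proof}
  We have $P(\tau_0>t)\simeq\sigma\sqrt{2/(\pi t)}$ \cite[Section
  32]{Spitzer76}, so $\mean\card V_n\simeq\sigma\sqrt{8n/\pi}$. In view
  of Proposition \ref{theoOrder}, only the lower bound is needed.

  Let $\xi[x]:=\xi_{x+\Lambda}^{x+\Lambda+m-1}$. Consider the event that
  $\xi[x]$ belongs to $\mathcal{L}_x$ and takes a value of probability
  at most $\exp(-mH_1(\xi_0)+m^{2/3})$. The second condition holds with
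  probability tending to $1$. By Lemma \ref{theoList}, inequality
  (\ref{Processing}), and independence of the scenery,
  \begin{align}
    I\okra{X_1^n;\xi[x]\,\middle|\,(\xi_y)_{y<x+\Lambda}}
    &=I\okra{X_1^n,(\xi_y)_{y<x+\Lambda};\xi[x]}
    \nonumber\\
    &\ge m\kwad{H_1(\xi_0)P(\tau_x\le n-\sqrt n)-o(1)},
  \end{align}
  uniformly in $x$. Fix $A>0$ and sum over $\abs{x}\le A\sqrt n$ in one
  residue class modulo $m$. By the chain rule, the sum of the left-hand
  sides is at most $I(X_1^n;\xi)$. Averaging over the classes, we obtain
  \begin{align}
    I(X_1^n;\xi)\ge H_1(\xi_0)\sum_{\abs{x}\le A\sqrt n}
    P(\tau_x\le n-\sqrt n)-o(\sqrt n).
  \end{align}
  The sum over all $x$ equals $\mean\card V_{\floor{n-\sqrt n}}$. By the
  Kolmogorov inequality, the omitted terms add up to at most
  $\sum_{\abs{x}>A\sqrt n}\sigma^2n/x^2\le C\sqrt n/A$. We let
  $A\to\infty$.
\end{proof}

\section{Assembling the theorems}
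\label{secFinal}

One more observation links the block entropy with the information about
the scenery.
\begin{lemma}
  \label{theoRate}
  We have $h_1>0$ and $H_1(X_1^n)-h_1n=I(X_1^n;\xi)+O(\log n)$.
\end{lemma}
\begin{proof}
  Put $a_n:=H_1(X_1^n|\xi)$, so that $H_1(X_1^n)=a_n+I(X_1^n;\xi)$. Given
  $\xi$ and $S_1^n$, the entropy of $X_{n+1}^{n+m}$ equals $a_m$, and the
  same is true given $\xi$ and $S_n$. Hence
  \begin{align}
    a_n+a_m\le a_{n+m}\le a_n+a_m+H_1(S_n),
  \end{align}
  where $H_1(S_n)\le C\log(n+1)$ because $\mean\abs{S_n}\le Cn$. By the
  left inequality, $a_n/n$ tends to its supremum, which equals $h_1$ by
  Proposition \ref{theoOrder}. So $a_n\le h_1n$. Also $h_1\ge a_1>0$,
  since the first step can reach two sites and their colours differ
  with positive probability. Applying the right inequality to $n$,
  $2n$, $4n,\ldots$, we get
  $h_1n\le a_n+C\sum_{j\ge0}2^{-j}\log(2^jn+1)=a_n+O(\log n)$.
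\end{proof}

Theorem \ref{theoEntropy} follows by Propositions \ref{theoMoment} and
\ref{theoSandwichEntropy} and Lemma \ref{theoClassical}.3.

The first formula of Theorem \ref{theoRepetition} follows by
Propositions \ref{theoLower} and \ref{theoUpper}, and the second one by
the duality $R^{(2)}_k>n\iff L^{(2)}_{n+k}<k$. The function
$\theta\mapsto s\theta^{1/(1+s)}/(1+(s-1)\theta)$ equals $1$ at
$\theta=1$ and has its unique maximum at $\theta=1/(s(s-1))$. Thus
$\Theta_s>1$ exactly when $s(s-1)>1$, that is, above the golden ratio.
The claim about (\ref{Birthday}) then follows by Theorem
\ref{theoEntropy}.

For Theorem \ref{theoHilberg}, put $E(n):=H_1(X_1^n)-h_1n\ge0$ and
\begin{align}
  \label{Doubling}
  I(n):=I(X_1^n;X_{n+1}^{2n})=2E(n)-E(2n).
\end{align}
By Lemma \ref{theoRate} and Proposition \ref{theoOrder}, we have
$E(n)\simeq I(X_1^n;\xi)\asymp n^{1/s}$, whence $I(n)\le Cn^{1/s}$. By
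stationarity, $I(n)$ is non-decreasing. Iterating (\ref{Doubling}), we
obtain for large $n$
\begin{align}
  cn^{1/s}\le E(n)=\sum_{i=0}^{j-1}\frac{I(2^in)}{2^{i+1}}
  +\frac{E(2^jn)}{2^j}
  \le I(2^jn)+C2^{-j(1-1/s)}n^{1/s}.
\end{align}
Fixing a large $j$ gives $I(n)\asymp n^{1/s}$, which completes
(\ref{HilbergOrder}). Finally, (\ref{HilbergExact}) follows by
Proposition \ref{theoExact}, Lemma \ref{theoRate}, and
(\ref{Doubling}). We leave open whether
$I(X_1^n;\xi)\simeq H_1(\xi_0)\mean\card V_n$ holds also for unbounded
steps.

\end{document}
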